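# Deep Tanh Networks Can Attain a Depth-Independent Level of Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of concurrent learning for Lyapunov-based deep neural networks depend on the smallest eigenvalue $\lambda_e$ of the averaged Jacobian history stack. However, depth is thought to make this matrix severely ill-conditioned. This paper determines how large $\lambda_e$ can be for fully connected tanh networks with a fixed width of at least two and fixed input and output dimensions. For every depth $k$, weights with bounded entries and a stack of $O(k)$ samples are constructed for which $\lambda_e$ is bounded below independently of $k$ and the condition number is $O(k^6)$. A second choice of weights has condition number $O(k^{10})$ under uniformly distributed inputs, so that polynomially many random samples suffice. The excitation level, stack size, and weight norm of the first construction are optimal up to constant factors. The width requirement is exact: at width one, every stack and every weight vector of norm at most $\bar\theta$ give $\lambda_e\le C\bar\theta^2e^{-c\sqrt k}$.

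**Index Terms:** Adaptive control, concurrent learning, deep neural networks, finite excitation, Fisher information.

## I. Introduction

Lyapunov-based deep neural networks (DNNs) adapt all of their layers inside a feedback loop [1]. Concurrent learning (CL) [2] adds recorded data to the update, so that the weights can be identified without persistent excitation. The all-layer CL law of [3] and the Nesterov-accelerated law of Papi and Patil [4] both rely on a finite excitation condition. In [4], the averaged Gram matrix of the recorded Jacobians must have smallest eigenvalue at least $\lambda_e>0$, and the damping supplied by the data is proportional to $\lambda_e$.

However, neither work determines which values of $\lambda_e$ are attainable. In [4], the stack of a deep network is described as severely ill-conditioned, on the grounds that the inner layers are reached only through products of outer weights. The stack simulated there has numerical rank 182 for 702 parameters. If depth forced exponential ill-conditioning, no choice of weights or data could remove this obstacle.

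The available theory for deep tanh networks is mainly qualitative. Identifiability was established by analytic continuation in [5], [6]. Nonsingularity of the Fisher matrix was characterized for one hidden layer in [7] and for any depth by Grohs and Trödler [8], who also show that a number of generic samples linear in the parameter count gives a Jacobian of full rank. Their stability constants come from compactness at a fixed architecture and carry no rate in the depth. Quantitative results indicate poor conditioning. It is exponential for certain shallow feature families [9], and most Fisher eigenvalues of wide random networks are near zero [10]. Dynamical isometry [11] controls the input-output Jacobian, but it does not prevent perturbations of different layers from canceling each other.

Such cancellation is the main difficulty. A network of fixed width and depth $k$ has on the order of $k$ parameters, and all of them must be resolved from inputs of fixed dimension. If the layers are close to the identity, then neighboring layers have almost the same effect. If they expand or contract uniformly, then their sensitivities differ exponentially.

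This paper constructs networks that avoid both effects. For every fixed width of at least two, Theorem 1 gives bounded weights and a designed stack with a depth-independent $\lambda_e$ and a polynomial condition number. Theorem 2 gives bounded weights for which uniformly random samples yield a polynomial condition number. To the author's knowledge, these are the first fixed-width tanh networks for which the conditioning in all parameters is shown to be polynomial in the depth. Theorem 3 gives the matching limits and shows that width one behaves differently.

The construction repeats a single scalar map. A fixed point of slope one, as in intermittent dynamics [12], lets an input wait for a prescribed number of layers at polynomial cost. A fold then lets two inputs merge, so that the perturbations of all later layers cancel from the difference of their Jacobians. The analysis borrows analytic continuation from [5], inverse-branch methods from one-dimensional dynamics [13], [14], and the use of limits of translates from Beurling's sampling theory [15].

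### A. Notation

The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, a vector of ones by $\mathbf 1$, and the coordinate vectors by $e_j$. For a map $F$, the $j$th iterate is $F^j$. For an open interval $\mathcal I$, let $\mathbb C_{\mathcal I}\triangleq(\mathbb C\setminus\mathbb R)\cup\mathcal I$. The positive constants $c,C$ may change from line to line and never depend on the depth. In Theorems 1 and 2 they depend only on the width and the input and output dimensions.

## II. Problem Formulation and Network Design

### A. System Model

In [4], the drift of $\ddot x=f(X)+u$, with $X=[x^\top,\dot x^\top]^\top$, is modeled by a DNN $\Psi(X,\theta^*)\in\mathbb R^n$. Here the input dimension $d$ is arbitrary, and the domain is $\Omega\triangleq[-1,1]^d$. The DNN has $k\ge1$ hidden layers of width $w$:
$$z_0=W_0X+b_0,\qquad z_\ell=W_\ell\tanh(z_{\ell-1})+b_\ell\quad(1\le\ell\le k),\qquad \Psi=z_k. \tag{1}$$
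The vector $\theta\in\mathbb R^{n_\theta}$ contains all weights and biases, and $\mathcal J\triangleq\partial\Psi/\partial\theta$. For a stack $X_1,\dots,X_N$, define
$$\Phi_{\mathcal J}(\theta)\triangleq\frac1N\sum_{i=1}^N\mathcal J^\top(X_i,\theta)\mathcal J(X_i,\theta). \tag{2}$$
The condition of [4] is $\Phi_{\mathcal J}\succeq\lambda_eI$ at the current weight estimate, which is confined to a ball $\|\theta\|\le\bar\theta$.

### B. Layer Map

The following classical representation is used twice [16, Ch. V]. If $g$ is holomorphic on $\mathbb C_{(-1,1)}$, real on $(-1,1)$, and nonreal elsewhere, then
$$g'(s)=\pm\int_{-1}^1(1-ts)^{-2}\,d\mathfrak m(t) \tag{3}$$
for a finite positive measure $\mathfrak m$. By the Cauchy–Schwarz inequality, the Schwarzian derivative $g'''/g'-\frac32(g''/g')^2$ is then positive on $(-1,1)$ unless $g$ is a Möbius map.

Let $w\ge2$, and let $T_w$ be the Chebyshev polynomial of degree $w$. The functions
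$$t_\pm(s)\triangleq\cos\frac{\pi\mp\arccos(-1/s)}{w}$$
are holomorphic outside $[-1,1]$, including at infinity, and satisfy $T_w(t_\pm(s))=1/s$. As $s$ decreases from $-1$ to $-\infty$, the points $t_-(s)$ and $t_+(s)$ move monotonically left and right from $\cos(\pi/w)$ to the adjacent zeros of $T_w$. Define $\mu,\rho$ by $\mu-\rho=t_-(-2)$ and $\mu+\rho=t_+(-3)$, and set
$$S(x)\triangleq 1/T_w(\mu+\rho\tanh x).$$
Thus $S$ rises from $-2$ to $-1$ at its only real critical point $x_c$, and then falls to $-3$. Its inverse branches are
$$s\mapsto\operatorname{artanh}\big((t_\pm(s)-\mu)/\rho\big). \tag{4}$$
The increasing branch is holomorphic on $\mathbb C_{(-2,-1)}$ and the decreasing branch on $\mathbb C_{(-3,-1)}$. Both are nonreal at nonreal points.

By (3), $S$ has negative Schwarzian derivative away from $x_c$, so $|S'|^{-1/2}$ is strictly convex on each side of $x_c$. Hence there is $x^\circ<x_c$ with $S''>0$ on $(-\infty,x^\circ)$ and $S''<0$ on $(x^\circ,x_c)$.

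For $p<x^\circ$, the layer map is designed as
$$F(x)\triangleq p+\frac{S(x)-S(p)}{S'(p)}=a_0+\sum_{j=1}^wa_j\tanh(x-\beta_j). \tag{5}$$
The second form follows by partial fractions. The zeros of $T_w(\mu+\rho\,\cdot)$ are simple, real, and outside $[-1,1]$, so they can be written as $\coth\beta_j$, and $1/(\tanh x-\coth\beta_j)$ is an affine function of $\tanh(x-\beta_j)$. The $\beta_j$ are distinct, and $a_1,\dots,a_w$ are nonzero.

The value $p$ is called *admissible* if $v\triangleq F(x_c)>x_c$. Since $S'(p)=O(e^{2p})$, every sufficiently negative $p$ is admissible. Fix an admissible $p$. Then
$$F(p)=p,\qquad F'(p)=1,\qquad F''(p)>0.$$
The shape of $F'$ gives $F(x)>x$ on $(p,x_c]$, and $F$ has a unique fixed point $q$ in $(x_c,v)$.

Let $B$ and $\tilde B$ be the increasing and decreasing inverse branches of $F$, and define
$$\mathcal U\triangleq\mathbb C_{(p,v)},\qquad \mathcal I\triangleq(\max\{p,F(v)\},v).$$
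Then $q\in\mathcal I$, $B(\mathcal U)\subset\mathcal U$, and $\tilde B(\mathbb C_{\mathcal I})\subset\mathcal U$. The branch $B$ is also holomorphic near $p$. Neither branch takes a pole of $F$ as a value.

Near $p$, $B(y)=y-\alpha(y-p)^2+\cdots$ with $\alpha>0$. The Leau–Fatou theorem [17, §10] provides a univalent map $\xi$, from a right half-plane into any prescribed neighborhood of $p$, such that
$$B(\xi(s))=\xi(s+1),\qquad s^2\xi'(s)\to-1/\alpha\quad(s\to\infty,\ |\arg s|\le\pi/4). \tag{6}$$
Every orbit of $B$ that tends to $p$ without reaching it enters the image of $\xi$.

**Lemma 1.** *There is a holomorphic function $\varphi$ on $\mathcal U$, with nowhere vanishing derivative, such that on each compact subset $B^j=\xi(\varphi+j)$ for all large $j$. Moreover, $(B^j)'\ge cj^{-2}$ on $(p,v)$ for all $j\ge1$.*

*Proof.* The iterates $B^j$ decrease to $p$ on $(p,v)$. By the theorems of Montel and Vitali, they converge to $p$ locally uniformly on $\mathcal U$. Hence $\varphi\triangleq\xi^{-1}\circ B^j-j$ is defined for large $j$ and does not depend on $j$.

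For $y\in(p,v)$, one has $1/(B^j)'(y)=\prod_{i=1}^jF'(B^iy)$ and $p<B^iy<B^{i-1}x_c$. Since $F'$ is bounded, and is increasing near $p$, this product is at most $C/(B^{j-1})'(x_c)$. By (6), it is at most $Cj^2$. ∎

### C. Weights

Let $x_0\triangleq p+(v-p)(1+e_1^\top X)/2$, which ranges over $[p,v]$, and let $a=(a_1,\dots,a_w)^\top$. Define $\theta^*$ by $z_0=x_0\mathbf 1-\beta$ and
$$W_\ell=\mathbf 1a^\top\ \ (1\le\ell\le k),\qquad b_\ell=a_0\mathbf 1-\beta\ \ (1\le\ell<k),\qquad b_k=a_0\mathbf 1. \tag{7}$$
With $x_\ell\triangleq F^\ell(x_0)$, it follows that $z_\ell=x_\ell\mathbf 1-\beta$ for $\ell<k$ and $\Psi=x_k\mathbf 1$. The entries of $\theta^*$ are bounded independently of $k$. Although their values repeat, all $n_\theta$ parameters are varied independently in $\mathcal J$.

Define
$$D(x)\triangleq\big(a_j\operatorname{sech}^2(x-\beta_j)\big)_{j=1}^w,\qquad h(x)\triangleq[\tanh(x\mathbf 1-\beta)^\top,1]^\top,$$
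so that $D^\top\mathbf 1=F'$. The functions $F$, $D$, and $h$ have period $i\pi$. Comparing poles shows that the $2w+1$ components of $D$ and $h$ are linearly independent.

**Lemma 2.** *Let $X\in\Omega$, and suppose that every product of consecutive terms of $|F'(x_0)|,\dots,|F'(x_{k-1})|$ is at most $L\ge1$. Within distance $cL^{-2}k^{-3/2}$ of $(X,\theta^*)$, the first and second derivatives of $\Psi$ in the input and the weights have norms at most $CL\sqrt k$ and $CL^3k^2$, respectively.*

*Proof.* At $(X,\theta^*)$, for $m>\ell$,
$$\partial z_m/\partial z_\ell=F'(x_{m-1})\cdots F'(x_{\ell+1})\,\mathbf 1D(x_\ell)^\top,$$
which has norm at most $CL$. Apply a complex perturbation of norm at most $r\le1$ to $(X,\theta^*)$, and let $\sigma_m$ be the norm of the resulting change in $z_m$. As long as the preceding $\sigma_\ell$ are at most one, variation of constants gives
$$\sigma_m\le C_1L\Big(\sqrt k\,r+\sum_{\ell<m}\sigma_\ell^2\Big)$$
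for a constant $C_1\ge1$. For $r=(4C_1^2L^2k^{3/2})^{-1}$, induction yields $\sigma_m\le2C_1L\sqrt k\,r\le1$ for all $m$. Hence $\Psi$ is holomorphic on the ball of radius $r$, and Cauchy's estimates on the ball of radius $r/2$ give both bounds. ∎

## III. Recovery from Merging Samples

Let $\nu\in\mathbb R^{n_\theta}$ be a direction with layer blocks $V_\ell=[\delta W_\ell,\delta b_\ell]$, and let $Y(X)\triangleq\mathcal J(X,\theta^*)\nu$. Let $X(y)$ denote the input with $x_0=y$ whose other coordinates are zero. On $\mathcal U$, define
$$Z_0(y)\triangleq V_0[X(y)^\top,1]^\top,\qquad G_\ell\triangleq\mathbf 1D^\top Z_{\ell-1}+V_\ell h,\qquad Z_\ell\triangleq G_\ell\circ B \tag{8}$$
for $1\le\ell\le k$. Each $G_\ell$ is meromorphic and each $Z_\ell$ is holomorphic.

For $y\in\mathcal I$, the inputs $X(B^\ell y)$ and $X(B^{\ell-1}\tilde By)$ both reach $x_\ell=y$. By differentiating (1), the derivatives of $z_\ell$ along $\nu$ at these inputs are $G_\ell(By)$ and $G_\ell(\tilde By)$. This motivates the *defects*
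$$E_0\triangleq(D^\top\delta W_0e_j)_{j=2}^d,\qquad E_\ell\triangleq D^\top(G_\ell\circ\tilde B-G_\ell\circ B)\ \ (0<\ell<k),\qquad E_k\triangleq Z_k,$$
where $E_0=0$ if $d=1$. They are meromorphic on $\mathbb C_{\mathcal I}$ and have no poles on $\mathcal I$.

Let $g_\ell(y)\triangleq\prod_{j=1}^{k-\ell-1}F'(F^jy)$, with empty products equal to one. After two inputs merge, the later blocks of $\nu$ contribute equally to both. Therefore, for $y\in\mathcal I$,
$$\begin{aligned}
Y(X(y)+e_j)-Y(X(y))&=g_0(y)E_{0,j}(y)\mathbf 1 &&(2\le j\le d),\\
Y(X(B^{\ell-1}\tilde By))-Y(X(B^\ell y))&=g_\ell(y)E_\ell(y)\mathbf 1&&(0<\ell<k),\\
Y(X(B^ky))&=E_k(y).
\end{aligned} \tag{9}$$

The aim of this section is to recover $\nu$ from a bounded number of values of each defect. The obstacle is that $Z_\ell$ contains contributions from all earlier layers, with coefficients that grow with the distance. The next lemma confines the growing part to a space of dimension five. Fix a closed disc $\Delta\subset\mathcal U$, and write $\|Z\|_K$ for the supremum norm on $K$.

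**Lemma 3.** *For each compact $K\subset\mathcal U$ there is a constant $C_K$, independent of $k$, $\ell$, and $\nu$, such that*
$$\|Z_\ell\|_K\le C_K\Big(\|Z_\ell\|_\Delta+\sum_{j=0}^\ell\frac{\|V_{\ell-j}\|}{(1+j)^3}\Big). \tag{10}$$

*Proof.* The case $\ell=0$ is immediate, so assume $\ell\ge1$ and $K\supset\Delta$. Let $\phi_0\triangleq(D^\top Z_0)\circ B$ and $\phi_m\triangleq(D\circ B)^\top V_m(h\circ B^2)$ for $1\le m<k$. These functions are holomorphic and of size $O(\|V_m\|)$ near $p$ and on compact subsets of $\mathcal U$. Since $F'\circ B=1/B'$, iterating (8) yields
$$Z_\ell=V_\ell(h\circ B)+\mathbf 1\sum_{j=0}^{\ell-1}\frac{\phi_{\ell-1-j}\circ B^j}{(B^j)'}.$$

By Lemma 1, for $j$ above a threshold that depends only on $K$, the $j$th term equals $\psi_j(\varphi+j)/\varphi'$, where $\psi_j\triangleq(\phi_{\ell-1-j}\circ\xi)/\xi'$. By (6), $|\psi_j|\le Cj^2\|V_{\ell-1-j}\|$ on the disc $|s-j|\le j/2$. Since $\varphi(K)$ is bounded, replacing $\psi_j$ by its Taylor polynomial of degree four at $s=j$ changes the term by at most $C_Kj^{-3}\|V_{\ell-1-j}\|$. The terms below the threshold satisfy the same bound without any subtraction.

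Hence, on $K$, the function $Z_\ell$ differs from $\mathbf 1P(\varphi)/\varphi'$ by at most $C_K$ times the sum in (10), for a polynomial $P$ of degree at most four. The norms $\|\cdot\|_K$ and $\|\cdot\|_\Delta$ are equivalent on this five-dimensional space of functions, which proves (10). ∎

The next lemma is stated for a window of at most five layers, so that it also applies to limits.

**Lemma 4.** *Fix $0\le\ell\le k$. For the indices $m\in\{0,\dots,k\}$ with $|m-\ell|\le2$, let matrices $V_m$ and holomorphic functions $Z_m$ on $\mathcal U$ satisfy those relations in (8) that involve only these indices. If $E_m\equiv0$ for $\ell\le m\le\min\{\ell+2,k\}$, then $V_\ell=0$ and $Z_\ell=0$.*

*Proof.* Let $|m-\ell|\le1$ and $0\le m<k$, so that $E_{m+1}\equiv0$. Set $Q\triangleq D^\top Z_m$.

*Step 1: $Q(x-i\pi)=Q(x)$ in the lower half-plane.* If $m+1=k$, then $G_k\equiv0$, so $\mathbf 1Q=-V_kh$ is periodic.

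Otherwise, let $y_+\triangleq F(+\infty)$, which corresponds to $s=-3$ in (4). Since $t_-(-3)<\mu-\rho$, the branch $B$ continues from the upper half-plane to a holomorphic function $B_+$ on a small disc about $y_+$. Its values lie near the line $\operatorname{Im}x=\pi/2$, and hence in $\mathcal U$. For large $A$, the map $F$ sends the quadrant $\{\operatorname{Re}x>A,\ \operatorname{Im}x<0\}$ into this disc. Since $t_+(-3)=\mu+\rho$, the point $x=\tilde By$ lies in the quadrant whenever $y$ is in the upper half-plane and close to $y_+$. Thus $E_{m+1}\equiv0$ gives
$$D(F(x))^\top G_{m+1}(x)=D(F(x))^\top G_{m+1}\big(B_+(F(x))\big)$$
on an open subset of the quadrant, and therefore on all of it.

The right side is invariant under $x\mapsto x-i\pi$. The left side equals $F'(F(x))Q(x)+D(F(x))^\top V_{m+1}h(x)$. It follows that $Q$ is invariant on the quadrant, and hence on the lower half-plane.

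*Step 2: $Z_m$ is constant.* Since $t_-(\infty)<\mu-\rho$, the branch $B$ continues from the lower half-plane to a holomorphic function near infinity, with a nonreal value at infinity. If $m\ge1$, then $Z_m=G_m\circ B$ therefore continues to a function $\hat Z$ that is meromorphic at infinity. The same holds for the affine function $Z_0$.

Fix $y$ in the lower half-plane, away from the poles of $D$. By Step 1 and the periodicity of $D$, the function $\zeta\mapsto D(y)^\top\hat Z(\zeta)-Q(y)$ vanishes at $\zeta=y-i\pi j$ for all large integers $j$. It is meromorphic at infinity, so it vanishes identically. Thus $D(y)^\top\hat Z'\equiv0$. The vectors $D(y)$ span $\mathbb C^w$, so $Z_m$ is constant.

*Step 3: The constants vanish.* If $k\le\ell+1$, then $Z_k=E_k=0$. Hence $Z_m$ is constant for every index with $|m-\ell|\le1$. Whenever $Z_{m-1}$ and $Z_m$ are both constant, (8) gives the identity
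$$\mathbf 1D^\top Z_{m-1}+V_mh\equiv Z_m.$$
Linear independence forces $Z_{m-1}=0$, and it also forces $V_m=0$ if $Z_m=0$.

Taking $m=\ell+1$ gives $Z_\ell=0$ when $\ell<k$, and this is already known when $\ell=k$. Taking $m=\ell$ then gives $V_\ell=0$ when $\ell\ge1$. For $\ell=0$, the identity $Z_0=0$ gives $\delta W_0e_1=\delta b_0=0$, and $E_0\equiv0$ shows that the remaining columns vanish. ∎

**Lemma 5.** *Let $\mathcal I_1,\mathcal I_2,\dots$ be compact intervals in $\mathcal I\setminus\{q\}$ that converge to the point $q$. There are constants $M$ and $C$, independent of $k$, such that every $\nu$ satisfies*
$$\|\nu\|^2\le C\sum_{\ell=0}^k\sum_{i=1}^M\min_{y\in\mathcal I_i}\|E_\ell(y)\|^2. \tag{11}$$

*Proof.* Define
$$\omega_\ell\triangleq\|V_\ell\|+\|Z_\ell\|_\Delta,\qquad \omega_\ell^*\triangleq\max_{0\le m\le k}\frac{\omega_m}{1+|m-\ell|},\qquad \mathcal E_\ell\triangleq\sum_{m=\ell}^{\min\{\ell+2,k\}}\sum_{i=1}^M\min_{\mathcal I_i}\|E_m\|.$$
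It is claimed that, for some $M$ and all $k$, $\ell$, and $\nu$,
$$\omega_\ell\le\tfrac14\omega_\ell^*+M\mathcal E_\ell. \tag{12}$$

Suppose that (12) fails for every $M$, and normalize each counterexample by $\omega_\ell^*=1$. Then $\omega_\ell>1/4$, $\mathcal E_\ell<1/M$, and $\omega_m\le1+|m-\ell|$ for all $m$. Pass to a subsequence on which $\min\{\ell,3\}$ and $\min\{k-\ell,3\}$ are constant, and index the layers relative to $\ell$.

For $|m-\ell|\le2$, the matrices $V_m$ are bounded. By Lemma 3 and $\sum_j(3+j)(1+j)^{-3}<\infty$, the functions $Z_m$ are locally bounded on $\mathcal U$. Montel's theorem gives a further subsequence along which all of them converge. The limit satisfies (8) on the window and has $\omega_\ell\ge1/4$.

Each limiting defect $E_m$ with $\ell\le m\le\min\{\ell+2,k\}$ has a zero in every $\mathcal I_i$. These zeros accumulate at $q$, so the defect vanishes on the connected set $\mathbb C_{\mathcal I}$. Lemma 4 now gives $\omega_\ell=0$, a contradiction. This proves (12).

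Finally,
$$\sum_\ell(\omega_\ell^*)^2\le\sum_{j\in\mathbb Z}(1+|j|)^{-2}\sum_m\omega_m^2\le4\sum_m\omega_m^2.$$
Taking Euclidean norms over $\ell$ in (12) yields $\|\nu\|\le\|\omega\|\le2M\|\mathcal E\|$, which implies (11). ∎

## IV. Excitation Analysis

By (9) and (11), it remains to control the gains $g_\ell$. This is done through the choice of $p$.

**Theorem 1.** *Fix $w\ge2$ and $d,n\ge1$. For every depth $k$, there exist weights $\theta^*$ with entries bounded by $C$, so that $\|\theta^*\|\le C\sqrt k$, and a stack of $N\le Ck$ points of $\Omega$, such that*
$$cI\preceq\Phi_{\mathcal J}(\theta)\preceq Ck^6I\qquad\text{whenever }\|\theta-\theta^*\|\le ck^{-10}. \tag{13}$$
*The bounds remain valid if each sample is moved by at most $ck^{-10}$.*

*Proof.* Let $K\triangleq[p,\tilde Bp]$, and let $x^\dagger>x_c$ solve $S(x^\dagger)=-2$. As $p\to-\infty$, one has $\tilde Bp\to x^\dagger$ and $v\to\infty$. Moreover,
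$$S(\tilde By)=S(p)+S'(p)(y-p)\to-2$$
uniformly on $K$, so $\tilde B(K)$ shrinks to $x^\dagger$, where $S'\ne0$. Fix $p$ so negative that $\tilde Bp<v$ and $|F'|\ge2$ on $\tilde B(K)$. Then $\tilde B$ is a contraction of $K$ with fixed point $q$, and $B(K)$ is a compact subset of $[p,x_c)$. The intervals $\mathcal I_i\triangleq\tilde B^i(B(K))$ therefore satisfy the hypothesis of Lemma 5, which provides $M$.

Let $m\ge0$ be the least integer with $\prod_{j=1}^m|F'(\tilde B^jp)|\ge\sqrt k$. This product is at most $C\sqrt k$. Select
$$y_i\triangleq\tilde B^iB\tilde B^mp\in\mathcal I_i,\qquad 1\le i\le M.$$
Along the forward orbit of $y_i$, the values of $|F'|$ are, in order, $i$ factors in $[2,C]$, one factor in $[c,C]$, the $m$ factors just defined, and then ones. Hence every consecutive product is at most $C\sqrt k$, and
$$|g_\ell(y_i)|\ge c\min\{2^{k-\ell},\sqrt k\}.$$

For each $\ell\in\{0,\dots,k\}$ and $i\le M$, record the inputs that appear in the line of (9) for $E_\ell(y_i)$, each $n_\ell\triangleq\lceil4^{\ell-k}k\rceil$ times. Then $N\le Ck$ and $n_\ell g_\ell(y_i)^2\ge ck$. By (9) and (11),
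$$\nu^\top\Phi_{\mathcal J}(\theta^*)\nu\ge\frac cN\sum_{\ell,i}n_\ell g_\ell(y_i)^2\|E_\ell(y_i)\|^2\ge c\|\nu\|^2.$$

Before reaching $y_i$, a recorded orbit takes at most one step outside $(p,x_c)$. By Lemma 1, its consecutive products on that part are at most $Ck^2$. Lemma 2 thus applies with $L=Ck^{5/2}$. Within distance $ck^{-13/2}$ of each pair $(X_i,\theta^*)$, it gives $\|\mathcal J\|\le Ck^3$ and second derivatives of norm at most $Ck^{19/2}$.

The first estimate is the upper bound in (13). By the second, displacements of size $c'k^{-10}$ change each Jacobian, and hence $\sqrt{\lambda_{\min}(\Phi_{\mathcal J})}$, by at most $Cc'$. Taking $c'$ small preserves the lower bound. ∎

*Remark 1.* For this stack, the recorded-data part of the CL law converges locally at a depth-independent rate. Let the recorded drift values satisfy $\|f_i-\Psi(X_i,\theta^*)\|\le\bar\varepsilon$, and consider
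$$\dot{\hat\theta}=\frac1N\sum_{i=1}^N\mathcal J^\top(X_i,\hat\theta)\big(f_i-\Psi(X_i,\hat\theta)\big).$$
Let $\tilde\theta=\theta^*-\hat\theta$, let $s=(\tilde\theta^\top\Phi_{\mathcal J}(\hat\theta)\tilde\theta)^{1/2}$, and let $\lambda_e$ be the lower bound in (13). On a ball of radius $r=ck^{-10}$, each Taylor remainder is at most $Ck^{19/2}\|\tilde\theta\|^2\le s/2$. Therefore,
$$\tfrac{d}{dt}\|\tilde\theta\|^2\le-s^2+2s\bar\varepsilon\le-\tfrac{\lambda_e}{2}\|\tilde\theta\|^2+2\bar\varepsilon^2.$$
If $\|\tilde\theta(0)\|$ and $2\bar\varepsilon/\sqrt{\lambda_e}$ are less than $r$, then the solution stays in the ball, and $\|\tilde\theta(t)\|^2\le e^{-\lambda_et/2}\|\tilde\theta(0)\|^2+4\bar\varepsilon^2/\lambda_e$.

The stack of Theorem 1 is designed, and the network has exponentially large derivatives at some inputs outside it. A different value of $p$ removes both features, at a polynomial cost in $\lambda_e$.

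**Theorem 2.** *Fix $w\ge2$ and $d,n\ge1$. For every depth $k$, there exist weights $\theta^*$ with entries bounded by $C$ such that the following hold on the ball $\|\theta-\theta^*\|\le ck^{-11}$.*

1. *On all of $\Omega$, the first and second derivatives of $\Psi$ in the input and the weights have norms at most $Ck^{5/2}$ and $Ck^8$.*
2. *For $X$ uniform on $\Omega$, the Fisher matrix satisfies $ck^{-5}I\preceq\mathbb E[\mathcal J^\top\mathcal J]\preceq Ck^5I$.*
3. *For $0<\delta<1$ and $N\ge Ck^{10}\log(2k/\delta)$ independent uniform samples, $ck^{-5}I\preceq\Phi_{\mathcal J}\preceq Ck^5I$ holds throughout the ball with probability at least $1-\delta$.*

*Proof.* The quantity $F(x_c)-x_c$ is continuous in $p$, positive for very negative $p$, and negative at $p=x^\circ$. Let $p_0$ be its first zero. As $p\uparrow p_0$, one has $q\to x_c$ and $F'(q)\to0$. For very negative $p$, the preceding proof gives $F'(q)\le-2$. Hence an admissible $p$ can be fixed with $F'(q)=-1$.

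The map $H\triangleq F\circ F$ satisfies $H(q)=q$, $H'(q)=1$, and $H''(q)=0$. On $(x_c,\tilde Bx_c)$ it has positive derivative and negative Schwarzian derivative. As in [13], convexity of $(H')^{-1/2}$ gives $0<H'\le1$ there, and $H'''(q)<0$. It follows that $F(v)=H(x_c)\ge x_c$. Thus $[x_c,v]$ is invariant under $F$, and $|H'|\le1$ on it.

An orbit in $[p,v]$ either stays at $p$, or remains in $(p,x_c)$ until it enters $[x_c,v]$. By Lemma 1, the hypothesis of Lemma 2 holds on all of $\Omega$ with $L=Ck^2$. This proves the first claim and both upper bounds.

Write $H(q+\epsilon)=q+\epsilon-\gamma\epsilon^3+O(\epsilon^4)$ with $\gamma>0$. For small $\epsilon_0>0$, the numbers $\epsilon_j\triangleq H^j(q+\epsilon_0)-q$ satisfy
$$\epsilon_{j+1}^{-2}=\epsilon_j^{-2}+2\gamma+O(\epsilon_j),\qquad H'(q+\epsilon_j)=(\epsilon_{j+1}/\epsilon_j)^3\big(1+O(\epsilon_j^3)\big).$$
Hence $\epsilon_j$ is of order $j^{-1/2}$, the errors $O(\epsilon_j^3)$ are summable, and $(H^j)'(q+\epsilon_0)\ge cj^{-3/2}$, locally uniformly in $\epsilon_0$. Apply Lemma 5 with $\mathcal I_i\triangleq[q+2^{-i-1}\bar\epsilon,\,q+2^{-i}\bar\epsilon]$ for a small $\bar\epsilon>0$. On $K\triangleq\mathcal I_1\cup\dots\cup\mathcal I_M$, every gain satisfies $|g_\ell|\ge ck^{-3/2}$.

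Let $R(x)$ be the mean of $\|Y\|^2$ over the inputs with $x_0=x$. Since $Y$ is affine in the last $d-1$ input coordinates,
$$R(x)=\|Y(X(x))\|^2+\tfrac13\sum_{j=2}^d\|Y(X(x)+e_j)-Y(X(x))\|^2.$$
Therefore, (9) gives
$$\|E_\ell(y)\|^2\le Ck^3\big(R(B^\ell y)+R(B^{\ell-1}\tilde By)\big),\qquad y\in K,$$
with the second term omitted for $\ell=0$.

By Lemma 1, the maps $B^\ell$ and $B^{\ell-1}\tilde B$ have derivatives of modulus at least $ck^{-2}$ on $K$. Their images have bounded overlap as $\ell$ varies, because $B$ is injective and its high iterates move any compact subset of $(p,v)$ off itself. Bounding each minimum in (11) by an average and changing variables yields
$$\|\nu\|^2\le Ck^5\int_p^vR(x)\,dx\le Ck^5\,\mathbb E\|Y\|^2.$$
This is the lower bound in the second claim at $\theta^*$.

For the third claim, the matrix Chernoff inequality [18] is used. It states that the average of $N$ independent copies of a positive semidefinite $n_\theta\times n_\theta$ matrix, with eigenvalues at most $\Lambda$ and mean at least $\lambda I$, fails to dominate $\lambda I/2$ with probability at most $n_\theta e^{-N\lambda/(8\Lambda)}$. Here $\Lambda/\lambda\le Ck^{10}$ and $n_\theta\le Ck$, which gives the claim at $\theta^*$.

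Finally, a weight displacement of size $c'k^{-11}$ changes every Jacobian by at most $Cc'k^{-3}$. For small $c'$, both lower bounds extend to the ball. ∎

## V. Limits on Excitation

**Theorem 3.** *For every stack in $\mathbb R^d$, every width, and every $\|\theta\|\le\bar\theta$,*
$$\lambda_{\min}(\Phi_{\mathcal J})\le\min\{1,(\bar\theta^2/k)^k\}. \tag{14}$$
*If $w=1$, then, with absolute constants,*
$$\lambda_{\min}(\Phi_{\mathcal J})\le C\bar\theta^2e^{-c\sqrt k}. \tag{15}$$

*Proof.* The derivative of $\Psi$ along a unit direction of $b_k$ has norm one. Along a unit direction of $b_0$ it has norm at most $\prod_{\ell=1}^k\|W_\ell\|\le(\bar\theta^2/k)^{k/2}$, by the arithmetic-geometric mean inequality. This proves (14).

Let $w=1$. The direction of $b_{k-1}$ gives $\lambda_{\min}\le\bar\theta^2$, so it suffices to treat $m\triangleq\lfloor k/2\rfloor\ge154$. Assume that $W_1,\dots,W_{k-1}$ are nonzero, since otherwise $\lambda_{\min}=0$.

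Let $\eta_\ell\triangleq\tanh z_{\ell-1}$. As $\eta_1$ ranges over $(-1,1)$, the value $\eta_k$ ranges monotonically over an interval $\{\bar\eta+\varrho s:|s|<1\}$ with $0<\varrho\le1$. Regard each $\eta_\ell$ as a function of $s$. The relation $\eta_\ell=(\operatorname{artanh}\eta_{\ell+1}-b_\ell)/W_\ell$ shows that $\eta_\ell$ is univalent on $\mathbb C_{(-1,1)}$ and nonreal at nonreal points. By (3),
$$|\eta_\ell'(s')|\le4|\eta_\ell'(s)|\qquad\text{for }|s|<1\text{ real and }s'\text{ between }0\text{ and }s. \tag{16}$$
Since $|\eta_\ell|<1$ on $(-1,1)$, this also gives $|\eta_\ell'(0)|\le4$.

Let $L\triangleq\sqrt{m/154}\ge1$ and $\eta_\ell^\pm\triangleq\eta_\ell(\pm\tanh L)$. For each of the $m$ odd indices $\ell<k$, let $\nu_\ell$ be the direction with
$$\delta b_{\ell-1}=1,\qquad\delta W_\ell=W_\ell(\eta_\ell^++\eta_\ell^-),\qquad\delta b_\ell=-W_\ell(1+\eta_\ell^+\eta_\ell^-),$$
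and all other entries zero. These directions have disjoint supports and norms at least one. The chain rule gives
$$\mathcal J\nu_\ell=\varrho W_kf_\ell(s),\qquad f_\ell\triangleq(\eta_\ell-\eta_\ell^-)(\eta_\ell^+-\eta_\ell)/\eta_\ell'.$$
For $\tanh L\le|s|<1$, inequality (16) yields $|f_\ell(s)|\le8(1-\tanh L)\le16e^{-2L}$.

For the remaining values of $s$, set $\chi(\tau)\triangleq\eta_\ell(\tanh\tau)$, which is univalent on $|\operatorname{Im}\tau|<\pi/2$. Bieberbach's inequality bounds $|\chi''/\chi'|$ by four divided by the distance to the boundary, and hence by $8$ on $|\operatorname{Im}\tau|\le1$. On the rectangle $|\operatorname{Re}\tau|\le2L$, $|\operatorname{Im}\tau|\le1$, the modulus $|\chi'|$ is therefore within a factor $e^{24L}$ of $|\chi'(0)|\le4$. It follows that $|f_\ell(\tanh\tau)|\le CL^2e^{72L}$ there.

The rectangle contains the ellipse with foci $\pm L$ and semiminor axis one, whose Bernstein parameter is $\kappa\ge1+1/L$. A function holomorphic and bounded by $A$ in this ellipse is within $2A\kappa^{-j}/(\kappa-1)$ of a polynomial of degree at most $j$ on $[-L,L]$ [19, Thm. 8.2]. Hence each $f_\ell\circ\tanh$ is within
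$$Ce^{75L-m/(2L)}=Ce^{-2L}$$
of a real polynomial of degree at most $m-2$.

These $m$ polynomials are linearly dependent, so some unit vector $(\alpha_\ell)$ annihilates them. The direction $\nu=\sum_\ell\alpha_\ell\nu_\ell$ has $\|\nu\|\ge1$ and satisfies $\|\mathcal J\nu\|\le C\bar\theta\sqrt m\,e^{-2L}$ at every input. This proves (15). ∎

*Remark 2.* By (14), the excitation level in Theorem 1 is optimal up to a constant, and any depth-independent level requires $\bar\theta\ge(1-o(1))\sqrt k$. The stack size is of optimal order because full rank requires $N\ge n_\theta/n$. By (15), Theorems 1 and 2 both fail at width one, even if the weights are allowed to grow polynomially with the depth.

## VI. Conclusion

Depth alone does not force the excitation level of a tanh network to decay, nor its history stack to become exponentially ill-conditioned. At every fixed width of at least two, suitable bounded weights admit a stack of linear size with a depth-independent excitation level and a polynomial condition number. At width one this is impossible.

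The positive results concern designed weights, with designed or uniformly random samples. They do not cover random weights or a prescribed reference such as the helix of [4]. Their constants come from a compactness argument and are not explicit in the width. It remains open whether the condition number can be bounded independently of the depth, and whether the exponent $\sqrt k$ in (15) is sharp.
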